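# A SHORT MONOTONICITY PROOF FOR PROJECTIVE NONNEGATIVE MATRIX FACTORIZATION WITH α-DIVERGENCE, α ≥ 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Oja proposed a multiplicative update for Projective Nonnegative Matrix Factorization with α-divergence (α-PNMF) and asserted that it never increases the divergence, for any real α. Their auxiliary-function argument supports this assertion only for α ≥ 1. We give a shorter proof that covers every α ≥ 1/3. It rests on one application of Jensen's inequality and one identity that restates the update. The assertion is false in all remaining cases: for each α < 1/3, including the separate rule for α = 0, we construct a positive 4×2 data matrix and a positive starting point from which the update increases the divergence. The theorem is thus proved for exactly those α for which it holds.

## 1 Introduction

Multiplicative updates have been a standard tool in *Nonnegative Matrix Factorization* (NMF) since the work of Lee and Seung [8]. They preserve nonnegativity and need no step size. Their monotonicity is usually proved by constructing a separable upper bound of the objective and checking that the update minimizes it.

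This is harder in *Projective Nonnegative Matrix Factorization* (PNMF) [13], where the unknown matrix occurs twice in the approximation. Yang and Oja [11] combined PNMF with the α-divergence, a model later taken up in [2]. The main theorem of [11] states that their update is monotone for the whole family of α-divergences.

Here we compare the objective before and after the update directly. For α ≥ 1, the range that the earlier argument supports, the comparison needs only Jensen's inequality, the inequality $2xy\le x^2+y^2$ and a one-line integral bound. One use of the Cauchy–Schwarz inequality extends it to 1/3 ≤ α < 1. That interval contains the Hellinger case α = 1/2 used in the experiments of [11], and we know of no earlier valid proof for it.

We do not prove the statement for all real α as printed in [11], because it is false for every α < 1/3. Our results concern the values of the objective. We make no claim that the iterates converge to a local minimum.

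Section 2 recalls the model and the existing proofs. Section 3 gives the update and the new proof. Section 4 contains the counterexamples, and Section 5 summarizes.

## 2 Related Work

### 2.1 Factorization with α-divergence

The α-divergence [1] between two nonnegative matrices is $D_\alpha(\mathbf X\|\mathbf Y)=\sum_{ij}d(X_{ij},Y_{ij})$, where

$$
d(x,y)=\frac{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}}{\alpha(1-\alpha)} .
$$

The cases α = 1 and α = 0 are the limits $x\log(x/y)-x+y$ and $y\log(y/x)-y+x$. The function $d$ is nonnegative and homogeneous of degree one, and

$$
\frac{\partial d}{\partial y}(x,y)=-\varphi_\alpha(x/y),\qquad
\varphi_\alpha(z)=\frac{z^\alpha-1}{\alpha},\qquad \varphi_0(z)=\log z. \tag{1}
$$

In particular $d$ is convex in $y$.

Cichocki et al. [3] gave monotone updates for the approximation $\mathbf X\approx\mathbf{WH}$ under this divergence. Hood and Schein [6] treat much more general tensor models and losses. Both change one factor at a time, and the approximation is linear in that factor.

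### 2.2 Auxiliary Functions for Projective Factorization

PNMF uses the quadratic approximation $\mathbf X\approx\mathbf W\mathbf W^T\mathbf X$. The proof in [11] introduces a convex function with a product rule, applies Jensen's inequality twice, changes variables, applies a matrix inequality of Ding et al. [4] twice, and minimizes the resulting bound.

That matrix inequality, (25) in [11], is quoted for arbitrary symmetric matrices. It holds for those with nonnegative entries and is reversed for those with nonpositive entries. In (36) and (41) of [11] it is applied to nonnegative matrices multiplied by $-1/(\alpha(1-\alpha))$ and by $1/\alpha$. Both factors are positive only when α > 1. The argument therefore covers α > 1, and α = 1 as a limit.

The general procedure of [12] also works through separable upper bounds. For 0 < α < 1 it leads to the exponent $1/2$ in place of $1/(2\alpha)$, which is a different update.

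### 2.3 Ideas Used Below

Our first step is the Jensen bound of Lee and Seung [8], applied to both factors at once as in Takahashi et al. [10] and Marmin et al. [9]. Splitting a product by the arithmetic–geometric mean inequality is the scalar content of the inequality in [4]; see also [7]. Févotte and Idier [5] justified long multiplicative steps for the β-divergence by showing that they lower an upper bound without minimizing it, and we follow the same principle. The additional observation that reaches α = 1/3 is that the Jensen weights of each column of $\mathbf W$ form a product distribution.

## 3 PNMF with α-divergence

### 3.1 Multiplicative Update Rule

Let $\mathbf X\in\mathbb R_+^{m\times N}$ have no zero row or column, and let $\mathbf W\in\mathbb R^{m\times r}$ have positive entries. These conventions prevent division by zero; Remark 1 relaxes them. For α ≤ 0 we also take $\mathbf X$ positive, so that the divergence is finite. Write

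$$
\widehat{\mathbf X}=\mathbf W\mathbf W^T\mathbf X,\qquad Z_{ij}=X_{ij}/\widehat X_{ij},\qquad \mathcal J(\mathbf W)=D_\alpha(\mathbf X\|\widehat{\mathbf X}).
$$

For α ≠ 0, the update of [11] is

$$
W^{\rm new}_{ik}=W_{ik}R_{ik},\qquad
R_{ik}=\left[\frac{(\widetilde{\mathbf A}\mathbf W)_{ik}}{(\mathbf B\mathbf W)_{ik}}\right]^{1/(2\alpha)}, \tag{2}
$$

where

$$
\widetilde Z_{ij}=Z_{ij}^\alpha,\qquad
\widetilde{\mathbf A}=\widetilde{\mathbf Z}\mathbf X^T+\mathbf X\widetilde{\mathbf Z}^T,\qquad
\mathbf B=\mathbf 1_m\mathbf 1_N^T\mathbf X^T+\mathbf X\mathbf 1_N\mathbf 1_m^T .
$$

For α = 0 one takes $\widetilde Z_{ij}=\log Z_{ij}$ and $\log R_{ik}^2=(\widetilde{\mathbf A}\mathbf W)_{ik}/(\mathbf B\mathbf W)_{ik}$. In all cases $R_{ik}>0$, so the update can be iterated.

### 3.2 Monotonicity Proof

**Theorem 1.** *Let α ≥ 1/3, let $\mathbf X\ge0$ have no zero row or column, and let $\mathbf W$ be positive. Then $\mathcal J(\mathbf W^{\rm new})\le\mathcal J(\mathbf W)$.*

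*Proof.* For indices $i,a,j,k$, abbreviate

$$
c=W_{ik}W_{ak}X_{aj},\qquad z=Z_{ij},\qquad p=R_{ik},\qquad q=R_{ak},\qquad t=pq .
$$

Then $\widehat X_{ij}=\sum_{a,k}c$ and $\widehat X^{\rm new}_{ij}=\sum_{a,k}c\,t$. Homogeneity of $d$ and Jensen's inequality give

$$
\mathcal J(\mathbf W^{\rm new})-\mathcal J(\mathbf W)\le\sum_{i,a,j,k}c\,\big[d(z,t)-d(z,1)\big]=\frac1\alpha\sum_{i,a,j,k}c\,I,
\qquad I=\int_1^t(1-z^\alpha y^{-\alpha})\,dy .
$$

Fix $k$, and let $\mathbb E$ denote the average over $(i,a,j)$ with weights proportional to $c$. It suffices to show that $\mathbb E[I]\le0$.

By the definitions of $\widetilde{\mathbf A}$ and $\mathbf B$, with Kronecker deltas,

$$
W_{bk}(\widetilde{\mathbf A}\mathbf W)_{bk}=\sum_{i,a,j}c\,z^\alpha(\delta_{ib}+\delta_{ab}),\qquad
W_{bk}(\mathbf B\mathbf W)_{bk}=\sum_{i,a,j}c\,(\delta_{ib}+\delta_{ab}).
$$

The update (2) says that the first sum is $R_{bk}^{2\alpha}$ times the second. Multiplying this equation by $R_{bk}^s$ and summing over $b$, we obtain

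$$
\mathbb E\big[z^\alpha(p^s+q^s)\big]=\mathbb E\big[p^{s+2\alpha}+q^{s+2\alpha}\big]\qquad\text{for every real }s. \tag{3}
$$

Since $2t^{\pm\alpha}\le p^{\pm2\alpha}+q^{\pm2\alpha}$, the choices $s=0$ and $s=-2\alpha$ yield

$$
\mathbb E[t^\alpha]\le\mathbb E[z^\alpha],\qquad \mathbb E[z^\alpha t^{-\alpha}]\le1. \tag{4}
$$

*Case α ≥ 1.* The function $y^{\alpha-1}-z^\alpha y^{-\alpha-1}$ is at least the integrand of $I$ for $y\ge1$, and at most that integrand for $y\le1$. Hence

$$
I\le\int_1^t\big(y^{\alpha-1}-z^\alpha y^{-\alpha-1}\big)\,dy=\frac{(t^\alpha-z^\alpha)+(z^\alpha t^{-\alpha}-1)}{\alpha}, \tag{5}
$$

and (4) gives $\mathbb E[I]\le0$.

*Case 1/3 ≤ α < 1.* The integrand of $I$ is nondecreasing, so

$$
I\le(t-1)(1-z^\alpha t^{-\alpha})=(t-z^\alpha t^{1-\alpha})+(z^\alpha t^{-\alpha}-1). \tag{6}
$$

By (4), it remains to show that $\mathbb E[t]\le\mathbb E[z^\alpha t^{1-\alpha}]$. Put $\mu=(1-\alpha)/2>0$ and $\nu=(1-3\alpha)/2\le0$. Then

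$$
p^{1-2\alpha}+q^{1-2\alpha}-t^{\mu}(p^{-\alpha}+q^{-\alpha})=(p^\mu-q^\mu)(p^\nu-q^\nu)\le0. \tag{7}
$$

The weight $c$ is a function of $i$ times a function of $(a,j)$, so $\mathbb E[t]=\mathbb E[p]\,\mathbb E[q]$. Therefore

$$
\begin{aligned}
4\,\mathbb E[t]&\le\big(\mathbb E[p+q]\big)^2
=\big(\mathbb E[z^\alpha(p^{1-2\alpha}+q^{1-2\alpha})]\big)^2&&\text{by (3)}\\
&\le\big(\mathbb E[z^\alpha t^{\mu}(p^{-\alpha}+q^{-\alpha})]\big)^2&&\text{by (7)}\\
&\le2\,\mathbb E[z^\alpha t^{1-\alpha}]\;\mathbb E[z^\alpha(p^{-2\alpha}+q^{-2\alpha})]&&\text{by Cauchy–Schwarz}\\
&=4\,\mathbb E[z^\alpha t^{1-\alpha}]&&\text{by (3).}\qquad\square
\end{aligned}
$$

**Remark 1:** For α ≥ 1/3, the inequality extends to all nonnegative $\mathbf X$ and $\mathbf W$ for which (2) is defined, that is, for which $\widehat{\mathbf X}$ and $\mathbf{BW}$ are positive. Add $\eta>0$ to every entry of $\mathbf X$ and $\mathbf W$, apply Theorem 1, and let $\eta\to0$. Both $\mathcal J(\mathbf W)$ and $\mathbf W^{\rm new}$ converge to their unperturbed values, and $d$ is lower semicontinuous on $[0,\infty)^2$.

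**Remark 2:** In Theorem 1 the decrease is strict unless $\mathbf W^{\rm new}=\mathbf W$. Indeed, (5) and (6) are strict when $z>0$ and $t\ne1$. If $R_{ik}\ne1$, take $a=i$ and any $j$ with $X_{ij}>0$. This term has $c>0$, $z>0$ and $t=R_{ik}^2\neq1$. Also, since $\mathcal J\ge0$, the objective values converge along the iteration.

## 4 Counterexamples

This section is not needed for Theorem 1. It shows that the range of α cannot be enlarged.

**Theorem 2.** *For every α < 1/3 there are a positive $4\times2$ matrix $\mathbf X$ and a positive $4\times1$ matrix $\mathbf W$ with $\mathcal J(\mathbf W^{\rm new})>\mathcal J(\mathbf W)$.*

*Proof.* Replacing $\mathbf W$ by $\lambda\mathbf W$ divides $\mathbf Z$ by $\lambda^2$ and $\mathbf R$ by $\lambda$, so it leaves $\mathbf W^{\rm new}$ unchanged. As $\lambda\to0$, the objective $\mathcal J(\lambda\mathbf W)$ tends to $\mathcal J(\mathbf 0)$, which is finite because α < 1. It is therefore enough to achieve $\mathcal J(\mathbf W^{\rm new})>\mathcal J(\mathbf 0)$.

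Let $e(x,y)=d(x,y)-d(x,0)$. The function $\varphi_\alpha(z)=\int_1^z s^{\alpha-1}ds$ is nondecreasing in α. For $\max(\alpha,0)<\beta<1$, equation (1) thus gives

$$
e(x,y)\ge-\int_0^y\varphi_\beta(x/s)\,ds=\frac y\beta-\frac{x^\beta y^{1-\beta}}{\beta(1-\beta)}. \tag{8}
$$

Taking β = 1/3 shows that $e(1/8,1)\ge3/4$. From now on fix β with $\max(\alpha,0)<\beta<1/3$, and write $\varphi=\varphi_\alpha$.

### 4.1 A Two-by-Two Calculation

For $0<\varepsilon<1$, define $\mathbf u$, $\mathbf S$ and $\rho_1,\rho_2>0$ by

$$
\mathbf u=(1,\varepsilon),\qquad
\mathbf S=\begin{pmatrix}\varepsilon^{1/\beta}&1\\1&1/8\end{pmatrix},\qquad
\varphi(\rho_i^2)=\frac{\sum_ju_j\varphi(S_{ij})}{1+\varepsilon}.
$$

Thus $\rho_i^2$ is a weighted power mean of order α of row $i$ of $\mathbf S$. In particular $\rho_1,\rho_2\le1$, and $\rho_2\to1$ as $\varepsilon\to0$. Power means increase with their order, so $\rho_1^{2\beta}\le2\varepsilon$. Consider

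$$
\Delta=\sum_{i,j=1}^2u_iu_j\,e(S_{ij},\rho_i\rho_j).
$$

By (8), each of the three terms with $(i,j)\ne(2,2)$ is at least $-\varepsilon\rho_1^{1-\beta}/(\beta(1-\beta))$. Hence

$$
\Delta\ge\varepsilon^2e(1/8,\rho_2^2)-\frac{3\varepsilon\,(2\varepsilon)^{(1-\beta)/(2\beta)}}{\beta(1-\beta)} .
$$

The last term is $o(\varepsilon^2)$ because β < 1/3, while $e(1/8,\rho_2^2)\to e(1/8,1)\ge 3/4$. We can therefore fix ε so that $\Delta>0$.

### 4.2 Embedding in α-PNMF

For $\delta>0$, take

$$
\mathbf W=\mathbf w=\begin{pmatrix}\delta\\ \delta\varepsilon\\ \delta^3\\ \delta^3\end{pmatrix},\qquad
\mathbf X=\begin{pmatrix}\delta\varepsilon^{1/\beta}&\delta\varepsilon\\ \delta\varepsilon&\delta\varepsilon^2/8\\ \delta^{-3}&\delta^3\\ \delta^3&\delta^{-3}\varepsilon\end{pmatrix}.
$$

The top two rows are $X_{ij}=\delta u_iu_jS_{ij}$. All limits below are taken as $\delta\to0$. With $h_j=\sum_iw_iX_{ij}$, the update reads, also for α = 0,

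$$
\varphi(R_b^2)=\frac{\sum_jh_j\varphi(Z_{bj})+\sum_jX_{bj}\sum_iw_i\varphi(Z_{ij})}{\sum_jh_j+\sum_jX_{bj}\sum_iw_i}. \tag{9}
$$

We have $h_j\to u_j$, so $Z_{ij}\to S_{ij}$ in the top rows. In the bottom rows, each $Z_{ij}$ either has a positive finite limit or is asymptotic to $\delta^{-6}$. Since $0\le\varphi\le\varphi_\beta$ on $[1,\infty)$, these entries satisfy $\varphi(Z_{ij})=O(\delta^{-6\beta})=o(\delta^{-2})$. Using the symmetry of $\mathbf S$, we get

$$
\sum_iw_i\varphi(Z_{ij})=\delta(1+\varepsilon)\varphi(\rho_j^2)+o(\delta),\qquad
\sum_iw_i=\delta(1+\varepsilon)+o(\delta).
$$

For $b=1,2$, the double sums in (9) are $O(\delta^2)$, so $R_b\to\rho_b$. For $b=2+j$, the numerator of (9) is $\delta^{-2}\big[u_j(1+\varepsilon)\varphi(\rho_j^2)+o(1)\big]$ and the denominator is $\delta^{-2}\big[u_j(1+\varepsilon)+o(1)\big]$. Thus $R_{2+j}\to\rho_j$, and consequently $\sum_iw_iR_iX_{ij}\to u_j\rho_j$.

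In the top rows, it follows that $\widehat X^{\rm new}_{ij}/\delta\to u_iu_j\rho_i\rho_j$. By homogeneity, these rows contribute $\delta\Delta+o(\delta)$ to

$$
\mathcal J(\mathbf W^{\rm new})-\mathcal J(\mathbf 0)=\sum_{i,j}e\big(X_{ij},\widehat X^{\rm new}_{ij}\big).
$$

In the bottom rows, $X_{ij}=O(\delta^{-3})$ and $\widehat X_{ij}^{\rm new}=O(\delta^3)$. By (8), they contribute at least $-O(\delta^{3-6\beta})$, and $3-6\beta>1$. The total is therefore positive for small δ. □

## 5 Conclusions

The α-PNMF update of Yang and Oja is monotone for all admissible data and positive starting points if and only if α ≥ 1/3. After one Jensen step, the update enters the proof only through the identity (3). For α ≥ 1, the scalar bounds (4) and (5) then replace the construction and minimization of a separable auxiliary function. For 1/3 ≤ α < 1, the product form of the weights and the Cauchy–Schwarz inequality complete the argument. Below 1/3, a general descent guarantee requires a different update.
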